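\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\mhp}{m_{\mathrm{hp}}}
\newcommand{\mrep}{m_{\mathrm{rep}}}

\title{Replicable Testing Can Be Polynomially Easier\\ Than High-Probability Testing}
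\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For uniformity and closeness testing, $\rho$-replicability costs the same number of samples as error probability $\exp(-1/\rho^2)$, up to logarithmic factors. Diakonikolas, Gao, Kane, Liu, and Ye asked whether a generic reduction, in either direction, explains this. We settle the direction from replicable to high-probability testing. The worst-case factor in sample size needed to pass from $\rho$-replicability to error $\delta\le\rho$ is
\[
\Theta\left(\sqrt{\frac{\log(1/\delta)}{\log(1/\rho)}}+\rho^2\log(1/\delta)\right).
\]
At $\delta=\exp(-1/\rho^2)$ this is $\tilde\Theta(1/\rho)$, so the two notions are not equivalent. Our main result is a property of distributions over $[n]$ whose high-probability sample complexity grows as $\sqrt{\log(1/\delta)}$, like that of uniformity, while its replicable sample complexity grows only as $\sqrt{\log(1/\rho)}$, down to $\rho=n^{-\Omega(1)}$. The construction combines secret sharing with a statistic whose magnitude is cheaper to certify than its sign is to determine.
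\end{abstract}

\section{Introduction}

A statistical procedure is replicable if rerunning it on new data, with the same random seed, is likely to give the same answer. Impagliazzo, Lei, Pitassi, and Sorrell formalized this requirement.

\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\cA$ that takes $m$ samples and a random seed $r$ is \emph{$\rho$-replicable} if, for every distribution $\p$ on its domain, independent samples $S,S'\sim\p^{\otimes m}$ satisfy $\Pr_{S,S',r}[\cA(S;r)\ne\cA(S';r)]\le\rho$.
\end{definition}

The sample cost of this requirement has been related to differential privacy \cite{BGH23} and to isoperimetry \cite{HIK24}. We study its relation to the oldest measure of reliability in testing, the probability of error.

\begin{definition}[Sample Complexities of Testing]
Let $\cP$ be a set of distributions over $[n]$, and let $\eps>0$. A tester has \emph{error} $\delta$ if it accepts each $\p\in\cP$, and rejects each $\p$ at total variation distance at least $\eps$ from $\cP$, with probability at least $1-\delta$. We assume that both cases are nonempty. Let $\mhp(\delta)$ be the least sample size of a tester with error $\delta$. Let $\mrep(\rho)$ be the least sample size of a $\rho$-replicable tester with error $1/3$.
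\end{definition}

The function $\mhp$ is known for uniformity, closeness, and independence \cite{DGPP18,DGKPP21}. Liu and Ye \cite{LY24} gave a replicable uniformity tester. Diakonikolas, Gao, Kane, Liu, and Ye \cite{DGKLY25}, and independently Aamand et al.\ \cite{AAC25}, then determined $\mrep$ for uniformity and closeness up to logarithmic factors. In both cases,
\begin{equation}\label{eq:dictionary}
\mrep(\rho)=\tilde\Theta\big(\mhp(e^{-1/\rho^2})\big),
\end{equation}
and the replicable independence tester of \cite{DGKLY25} fits the same formula. The authors of \cite{DGKLY25} pointed out this pattern and asked for a generic reduction in either direction.

A reduction from replicable to high-probability testers would be especially useful, since it would turn every high-probability lower bound into a replicability lower bound. We determine the best such reduction and show that it falls polynomially short of \eqref{eq:dictionary}.

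\subsection{Our Results}

Our main result is a property for which $\rho$-replicability costs no more than error $\rho$.

\begin{theorem}[Separation]\label{thm:separation}
There are absolute constants $\eps,c>0$ such that, for infinitely many $n$, there are a property $\cP$ of distributions over $[n]$ and an integer $m_*\in[n^{2c},n]$ with
\begin{align*}
\mhp(\delta)&=\Theta\big(m_*\sqrt{\log(1/\delta)}\big) &&\text{for all } \exp(-n^{2c})\le\delta\le 1/100,\\
\mrep(\rho)&=\Theta\big(m_*\sqrt{\log(1/\rho)}\big) &&\text{for all } n^{-c}\le\rho\le 1/100.
\end{align*}
Both upper bounds are attained in time polynomial in $n$.
\end{theorem}

At $\rho=n^{-c}$, the two sides of \eqref{eq:dictionary} differ by a factor $n^{\Omega(1)}$. Moreover, uniformity over $[m_*^2]$ has the same high-probability complexity as $\cP$ throughout the stated range, but its replicable complexity is $\tilde\Theta(m_*/\rho)$. Thus two problems can agree on $\mhp$ in this range and differ exponentially in how $\mrep$ depends on $\rho$.

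The separation is the largest possible, up to a constant factor. Define
\[
\Gamma(\rho,\delta):=\sqrt{\frac{\log(1/\delta)}{\log(1/\rho)}}+\rho^2\log(1/\delta).
\]

\begin{theorem}[Optimal Overhead from Replicability to High Probability]\label{thm:overhead}
For all $0<\delta\le\rho\le1/100$,
\[
\sup_{n,\cP,\eps}\ \frac{\mhp(\delta)}{\mrep(\rho)}=\Theta\big(\Gamma(\rho,\delta)\big).
\]
The upper bound is attained by a black-box reduction that makes $O(\log(1/\delta))$ calls to the replicable tester.
\end{theorem}

At $\delta=e^{-1/\rho^2}$ the overhead is $\Theta\big(1/(\rho\sqrt{\log(1/\rho)})\big)$. In comparison, independent repetition costs a factor $\tilde O(1/\rho^2)$, and we know of no earlier example that requires a factor polynomial in $1/\rho$. The boosting theorem of \cite{BBE26} serves a different purpose: it lowers the error of a replicable algorithm with the help of a non-replicable algorithm that already has low error.

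We do not address the reduction from high-probability to replicable testers. Our property is designed for the separation, and we have not tried to optimize the small constant $c$.

\subsection{Technical Overview}

\paragraph{A Disconnected Family}
The lower bounds of \cite{LY24,DGKLY25,AAC25} follow a path of instances from the completeness case to the soundness case. Somewhere on this path a tester is undecided. We construct two families of \emph{honest} distributions, indexed by a hidden bit $b$, such that closeness to their union is much cheaper to test than $b$ is to learn. A cheap test can be made highly replicable by repetition. Once it has passed, $b$ is well defined, and computing it with error $\rho$ is enough for replicability.

The difficulty is that $b$ must then be computed correctly for \emph{every} distribution that might pass. The evidence for $b$ is necessarily faint. A small perturbation of an honest distribution could plant false evidence, or erase the true evidence. We need a defense against each.

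\paragraph{Preventing Planted Evidence}
We store additive shares of $b$ in many \emph{cells}, tied together by local constraints along an expander. The content of each cell is split into three shares in $L$ independent ways, and a sample shows one share. About $\sqrt L$ samples from a cell suffice to check that its $3L$ shares are sampled nearly uniformly. Seeing a complete triple takes about $L^{2/3}$ samples. Between these two sizes, we can certify that every cell has a chance of being opened, although very few are opened. Each inconsistency is therefore exposed with a probability that does not depend on the size of the graph. This bounds the \emph{number} of inconsistencies, and not merely their fraction.

Local verification of hidden data is the idea behind zero-knowledge PCPs and codes \cite{KPT97,IKOS07,ISVW13}. Enforcing equality along an expander goes back to \cite{PY91}, and simulating local tests from random samples is studied in \cite{GR16}.

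\paragraph{Preventing Erased Evidence}
The evidence for $b$ comes from pairs of samples, which gives the square root in Theorem~\ref{thm:separation}. These samples belong to \emph{parties}, arranged in blocks of $R$ parties and groups of $R$ blocks. The unknown distribution induces a signed weight on each party. Let $Q_0,Q_1,Q_2$ be the sums of the squared weights of parties, blocks, and groups. A variant of Shamir's scheme \cite{Sha79} lets pairs within a block estimate $(-1)^b(Q_1-Q_0)$. Pairs across blocks estimate $Q_2-Q_1$ and reveal nothing about $b$. By Cauchy--Schwarz,
\[
Q_1-Q_0\ \ge\ \frac{Q_2-Q_1}{R-1}-Q_0 .
\]
We bound $Q_0$ by a collision count. The resulting lower bound can be estimated with about $\sqrt R$ times less noise than $(-1)^b(Q_1-Q_0)$ itself. We can therefore replicably certify that the evidence is present before reading its sign.

\paragraph{The Matching Reduction}
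For the upper bound in Theorem~\ref{thm:overhead}, we take a majority vote over random subsamples of one sample. Suppose that this fails with probability more than $\delta$, and condition on failure. After fixing a suitable prefix, a subsample is close to an i.i.d.\ sample from a distribution near the original one. Replicability applies to that distribution too, and gives a contradiction. This conditioning argument is familiar from correlation rounding and finite de Finetti theorems \cite{RT12,BH13,BGK23}; see \cite{BV25} for a related use with subsampling.

\section{Preliminaries}

\subsection{Notation}
Logarithms are natural, and all domains are finite. We identify acceptance with $1$. For a tester $\cA$ taking $m$ samples, we write
\[
f(S):=\Pr_r[\cA(S;r)=1],\qquad \Acc(\p):=\E_{S\sim\p^{\otimes m}}f(S).
\]
The Bhattacharyya coefficient is $\BC(\mu,\nu):=\sum_x\sqrt{\mu(x)\nu(x)}$. It is multiplicative over product distributions.

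\subsection{Probability and Information Theory}

\begin{fact}\label{fact:div}
For distributions $\mu,\nu$ and an event $\cE$:
\begin{enumerate}
\item[(a)] $\dtv(\mu,\nu)\le\sqrt{1-\BC(\mu,\nu)^2}$. In particular, the two error probabilities of any test between $\mu$ and $\nu$ sum to at least $\BC(\mu,\nu)^2/2$.
\item[(b)] $\KL(\mu\|\nu)\ge-2\log\BC(\mu,\nu)$.
\item[(c)] $\KL(\mu\|\nu)\ge\mu(\cE)\log(1/\nu(\cE))-\log2$.
\end{enumerate}
\end{fact}

\begin{fact}[Bernstein's Inequality]\label{fact:bernstein}
If $A$ is a sum of independent $[-1,1]$-valued variables and has variance at most $v$, then $\Pr[|A-\E A|\ge s]\le2\exp(-s^2/(2v+2s))$ for all $s>0$.
\end{fact}

\begin{fact}[Uniformity Testing; see \cite{DGPP18}]\label{fact:unif}
Uniformity over $[k]$ can be tested at distance $\eta$ with error $\delta$ from $O(\sqrt k\,\eta^{-2}\log(1/\delta))$ samples, in polynomial time.
\end{fact}

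\begin{fact}[Expanders \cite{Bol88}]\label{fact:expander}
There is a constant $h_0>0$ such that, for every sufficiently large size $|V|$, there is a simple $4$-regular graph $(V,E)$ in which at least $h_0|U|$ edges leave each set $U$ with $|U|\le|V|/2$.
\end{fact}

\subsection{Replicable Testers}

We use the random thresholds of \cite{ILPS22}, and the statistic $f$ as in \cite{AAC25}.

\begin{lemma}[Random Threshold]\label{lem:threshold}
Let $Z,Z'$ be identically distributed, possibly dependent, real random variables. Let $r$ be independent of $(Z,Z')$ and uniform on an interval of length $w$. For every real $z$, the probability that $r$ lies between $Z$ and $Z'$ is at most $2\,\E|Z-z|/w$.
\end{lemma}
\begin{proof}
The probability is at most $\E|Z-Z'|/w$. Apply the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:basic}
If $\cA$ is $\rho$-replicable, then $\E_{S\sim\p^{\otimes m}}|f(S)-\Acc(\p)|\le\rho$ for every $\p$. Consequently, $\mhp(6\rho)\le\mrep(\rho)$.
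\end{lemma}
\begin{proof}
By Jensen's inequality,
\[
\E|f(S)-\Acc(\p)|\le\E|f(S)-f(S')|\le\Pr[\cA(S;r)\ne\cA(S';r)]\le\rho.
\]
If $\cA$ has error $1/3$, the tester that accepts when $f(S)\ge1/2$ errs only if $|f(S)-\Acc(\p)|\ge1/6$. By Markov's inequality, its error is at most $6\rho$.
\end{proof}

\section{Confidence Amplification Algorithm}

This section proves the upper bound of Theorem~\ref{thm:overhead}. Fix a $\rho$-replicable tester $\cA$ taking $m$ samples, and let $\delta\le\rho$. Below, $C_0$ is a sufficiently large absolute constant and $\rho_0$ is a sufficiently small one.

\begin{algo}[\textsc{Amplify}]\label{alg:amplify}\leavevmode
\begin{enumerate}
\item Set $J=\lceil C_0\Gamma(\rho,\delta/2)\rceil$ and draw a sample $S$ of size $2Jm$.
\item Repeat $\lceil C_0\log(1/\delta)\rceil$ times: choose a uniformly random sequence of $m$ distinct positions of $S$, and run $\cA$ on these samples with a fresh seed.
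\item Return the majority answer.
\end{enumerate}
\end{algo}

We first show that $\Acc$ changes slowly with the distribution. This is a chaining argument in the style of \cite{AAC25}.

\begin{lemma}[Continuity of Acceptance Probabilities]\label{lem:continuity}
For all $\p,\q$,
\[
|\Acc(\p)-\Acc(\q)|\le4\rho+8\rho\sqrt{m\,\KL(\q\|\p)}.
\]
\end{lemma}
\begin{proof}
Let $\phi\in[0,\pi/2]$ be the angle between the unit vectors $\sqrt\p$ and $\sqrt\q$, so that $\BC(\p,\q)=\cos\phi$. Suppose first that $\phi\le1/(2\sqrt m)$. Fact~\ref{fact:div}(a) gives
\[
\dtv(\p^{\otimes m},\q^{\otimes m})\le\sqrt{1-\cos^{2m}\phi}\le\sqrt m\,\phi\le1/2.
\]
Hence the measure $\min(\p^{\otimes m},\q^{\otimes m})$ has mass at least $1/2$. Integrate the inequality
$|\Acc(\p)-\Acc(\q)|\le|f-\Acc(\p)|+|f-\Acc(\q)|$
against it. Lemma~\ref{lem:basic} yields $|\Acc(\p)-\Acc(\q)|\le4\rho$.

In general, every point on the spherical arc from $\sqrt\p$ to $\sqrt\q$ is the square root of a distribution. Cut the arc into $\lceil2\phi\sqrt m\rceil$ equal pieces and apply the preceding bound to each. Finally, $\phi^2\le-2\log\cos\phi\le\KL(\q\|\p)$ by Fact~\ref{fact:div}(b).
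\end{proof}

Let $\bar f(S)$ be the average of $f$ over all sequences of $m$ distinct positions of $S$.

\begin{lemma}[Concentration of the Subsampled Average]\label{lem:bagging}
If $\rho\le\rho_0$, then for every $\p$, each of the events $\bar f(S)\ge\Acc(\p)+1/10$ and $\bar f(S)\le\Acc(\p)-1/10$ has probability at most $\delta/2$.
\end{lemma}
\begin{proof}
We treat the first event; the second follows by exchanging acceptance and rejection. Put $k=\log(2/\delta)$, and suppose that the event has probability greater than $e^{-k}$. Let $\nu$ be the law of $S=(X_1,\dots,X_{2Jm})$ conditioned on it. Then $\nu$ is exchangeable and $\KL(\nu\|\p^{\otimes2Jm})\le k$.

For $0\le t<2Jm$, let $\q_t$ be the law of $X_{t+1}$ given $X_{\le t}$ under $\nu$, and set $a_t=\E_\nu\KL(\q_t\|\p)$. Exchangeability gives $\E_\nu[\q_s\mid X_{\le t}]=\q_t$ for $s\ge t$. Therefore
\[
\E_\nu\KL(\q_s\|\q_t)=a_s-a_t,
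\]
and $a_t$ is nondecreasing. The chain rule gives $\sum_ta_t\le k$, so $a_{Jm}\le k/(Jm)$. Thus some $t\in\{0,m,\dots,(J-1)m\}$ satisfies $a_{t+m}-a_t\le k/(J^2m)$.

Let $T=(X_{t+1},\dots,X_{t+m})$, and let $\nu_1$ be the law of $(X_{\le t},T)$ under $\nu$. Let $\nu_2$ have the same marginal on $X_{\le t}$, but draw $T$ from $\q_t^{\otimes m}$. By the chain rule,
\begin{equation}\label{eq:definetti}
\KL(\nu_1\|\nu_2)=\sum_{s=t}^{t+m-1}(a_s-a_t)\le k/J^2.
\end{equation}

Consider the event
\[
\cE=\Big\{\KL(\q_t\|\p)\le\frac{40k}{Jm}\Big\}\cap\Big\{f(T)\ge\Acc(\p)+\frac1{20}\Big\}.
\]
Under $\nu_1$, the first condition fails with probability at most $1/40$. The second holds with probability at least $1/20$, because $f\le1$ and $\E_\nu f(T)=\E_\nu\bar f(S)\ge\Acc(\p)+1/10$. So $\nu_1(\cE)\ge1/40$.

When the first condition holds, Lemma~\ref{lem:continuity} and $J\ge C_0\rho^2k$ give
\[
|\Acc(\q_t)-\Acc(\p)|\le4\rho+8\rho\sqrt{40k/J}\le1/40.
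\]
Applying Lemma~\ref{lem:basic} to $\q_t$ shows that $\nu_2(\cE)\le40\rho$. By Fact~\ref{fact:div}(c) and \eqref{eq:definetti},
\[
\frac k{J^2}\ge\frac1{40}\log\frac1{40\rho}-\log2\ge\frac1{80}\log\frac1\rho.
\]
This contradicts $J\ge C_0\sqrt{k/\log(1/\rho)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:overhead}]
If $\rho>\rho_0$, independent repetition has overhead $O(\log(1/\delta))=O(\Gamma(\rho,\delta))$. Otherwise, use Algorithm~\ref{alg:amplify}. By Lemma~\ref{lem:bagging}, with probability at least $1-\delta/2$, the value $\bar f(S)$ is on the correct side of $1/2$ by at least $1/15$. Given $S$, the calls are independent and each accepts with probability $\bar f(S)$. By Hoeffding's inequality, their majority then errs with probability at most $\delta/2$. Since $\Gamma(\rho,\delta)\ge1$, the sample size is $O(m\,\Gamma(\rho,\delta))$.
\end{proof}

\section{Replicable Testing Algorithm for the Separating Property}

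Let $K$ be a sufficiently large power of two. From now on, all implicit constants are independent of $K$. Set
\begin{gather*}
d=600,\qquad \eps=\frac1{4d},\qquad L=K^{26},\qquad R=K^{80},\qquad M=K^4R^7=K^{564},\\
\kappa=K^{-18},\qquad\theta=\frac2{\sqrt R},\qquad m_0=K^{14}M,\qquad m_*=K^{16}M.
\end{gather*}
Let $\F$ be the field with $R^4$ elements, which has characteristic two. Fix a subset $I\subset\F$ of size $R$, and an additive character $\chi:\F\to\{\pm1\}$ with $\chi(1)=-1$.

\subsection{The Property}

Fix a graph $(V,E)$ as in Fact~\ref{fact:expander} with $M$ edges, and orient its edges arbitrarily. We call the edges \emph{sites} and the elements of $[d]$ \emph{layers}. A \emph{cell} is a pair $(e,\ell)$ consisting of a site and a layer.

\paragraph{Labelings}
A \emph{labeling} assigns a bit $z_{u,\ell}\in\F_2$ to each vertex and layer, and a bit $w_{e,\{\ell,\ell'\}}$ to each site and unordered pair of distinct layers. It is \emph{valid} if every cell $(e,\ell)$, with $e=(u,v)$, satisfies
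\begin{equation}\label{eq:cell}
z_{u,\ell}+z_{v,\ell}+\sum_{\ell'\ne\ell}w_{e,\{\ell,\ell'\}}=0.
\end{equation}
Summing \eqref{eq:cell} over $\ell$ gives
\begin{equation}\label{eq:parity}
\sum_\ell z_{u,\ell}=\sum_\ell z_{v,\ell}.
\end{equation}
Since the graph is connected, this sum is the same at all vertices. We call it the \emph{parity} $b$ of the valid labeling. Conversely, if \eqref{eq:parity} holds at a site, its $w$-bits can be chosen to satisfy \eqref{eq:cell}: pair up the layers in which $z_{u,\ell}\ne z_{v,\ell}$, and set $w=1$ exactly on those pairs.

\paragraph{Tables}
The \emph{content} of a cell consists of the $d+1$ bits appearing in \eqref{eq:cell}, together with four polynomials $\alpha,\beta,\gamma,\psi\in\F[X]$ of degree less than $d$. The possible contents satisfying \eqref{eq:cell} form an $\F_2$-vector space $W$. Each cell has $3L$ \emph{tags}, partitioned into $L$ \emph{triples}. The total number of tags is $N=3dLM$.

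A \emph{table} $\cT$ consists of a valid labeling, four polynomials for each cell, and a \emph{share} $Y_j\in W$ for each tag $j$. We require that the three shares of each triple sum to the content of its cell. The parity of a table is that of its labeling.

\paragraph{Parties}
A \emph{party} is a tuple $x=(e,g,t,i)\in E\times\F\times I\times I$. Its \emph{block} is $(e,g,t)$ and its \emph{group} is $(e,g)$. Thus each site has $R^4$ groups and $R^6$ parties.

Let $e=(u,v)$, and let $\alpha_\ell,\beta_\ell,\gamma_\ell,\psi_\ell$ be the polynomials of cell $(e,\ell)$. A table prescribes to $x$ the \emph{message} $(y_\ell,y'_\ell)_{\ell\in[d]}\in\F^{2d}$ given by
\begin{equation}\label{eq:message}
y_\ell=\alpha_\ell(g)+\beta_\ell(g)\,t+z_{u,\ell}\,i+\psi_\ell(g)\,i^2,\qquad
y'_\ell=\gamma_\ell(g)+\psi_\ell(g)\,t.
\end{equation}
The $\ell$-th pair depends only on the content of cell $(e,\ell)$. The table also assigns to $x$ the sign
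\[
\sigma_x=\chi\Big(i\sum_\ell\psi_\ell(g)\Big).
\]

The domain has two kinds of elements. The first kind is a tag together with an arbitrary share in $W$. The second kind, called a \emph{probe}, is a party together with an arbitrary message and a \emph{hint} $\tau\in\{\pm1\}$. The domain size is
\[
n=N|W|+2MR^6|\F|^{2d}=K^{O(1)}.
\]

\begin{definition}[Honest Distributions and the Property]
Let $\cT$ be a table, and let $\omega$ assign a sign $\omega_{e,g}\in\{\pm1\}$ to each group. The \emph{honest} distribution $\p_{\cT,\omega}$ is sampled as follows.
\begin{itemize}
\item With probability $1-\kappa$, output a uniformly random tag $j$ with its share $Y_j$.
\item With probability $\kappa$, output a uniformly random party $x=(e,g,t,i)$ with its prescribed message and a fresh hint of mean $\theta\,\omega_{e,g}\,\sigma_x$.
\end{itemize}
The property $\cP$ consists of the honest distributions of parity $0$.
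\end{definition}

\begin{lemma}\label{lem:far}
Every honest distribution of parity $1$ is at distance at least $\eps$ from $\cP$.
\end{lemma}
\begin{proof}
At every site, two tables of different parities differ in the content of some cell. Each triple of that cell has a share on which they differ. Hence the two distributions are at distance at least $(1-\kappa)LM/N=(1-\kappa)/(3d)\ge\eps$.
\end{proof}

The rest of this section proves the following upper bound.

\begin{proposition}\label{prop:upper}
For every $\delta\in[e^{-K^2},1/100]$, the property $\cP$ has a $\max\{\delta,1/K\}$-replicable tester with error $\delta$ that uses $O(m_*\sqrt{\log(1/\delta)})$ samples and polynomial time.
\end{proposition}

Our algorithms draw $O(K^2)$ batches of Poisson size, each with mean at least $M$. To obtain a fixed sample bound, reject if a batch size exceeds twice its mean. This has probability $e^{-\Omega(M)}=o(e^{-K^2})$. The bounds below leave room for it, so we analyze the algorithms without this cap.

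\subsection{Testing Closeness to an Honest Distribution}

Put $\eta=\eps/8$, and write $\p(j)$ for the total mass of the elements with tag $j$. We call $\p$ \emph{balanced} if every cell satisfies
\[
\sum_{j\text{ a tag of the cell}}\Big|\p(j)-\frac1N\Big|\le\frac{\eta}{dM}.
\]
An \emph{opening} of a cell consists of three domain elements whose tags form one of its triples. Its \emph{value} is the sum of their shares. Two openings \emph{conflict} if they give different values to the same cell, or if their values disagree on a bit of the labeling common to their cells.

\begin{algo}[\textsc{Audit}]\leavevmode
\begin{enumerate}
\item Draw $m_0$ samples. Reject unless the tags of every cell occur $(1\pm\eta/4)m_0/(dM)$ times in total. For every cell, test the sampled tags for uniformity at distance $\eta/4$ with error $1/(100dM)$. Reject if any test rejects.
\item Draw two batches of $\Poi(m_0)$ samples. Reject if their union contains
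\begin{enumerate}
\item two different shares with the same tag;
\item two conflicting openings; or
\item an opening of a cell $(e,\ell)$, and a probe at site $e$ whose $\ell$-th pair violates \eqref{eq:message} for the opened value.
\end{enumerate}
Otherwise, accept.
\end{enumerate}
\end{algo}

\begin{lemma}[Rigidity]\label{lem:rigidity}
\textsc{Audit} accepts every honest distribution with probability at least $2/3$. If it accepts $\p$ with probability greater than $1/3$, then there are a table $\cT$ and a set $B$ of $O(K^{72})$ sites such that:
\begin{enumerate}
\item[(i)] $\dtv(\p,\p_{\cT,\omega})<\eps$ for every $\omega$;
\item[(ii)] the probes at sites outside $B$ whose messages differ from those prescribed by $\cT$ have total mass $O(K^{36}/m_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $m_0/(dM)=K^{14}/d$, while each uniformity test needs only $O(K^{13}\log K)$ samples by Fact~\ref{fact:unif}. Chernoff and union bounds show that an honest distribution passes Step 1 with probability at least $0.9$. It always passes Step 2.

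If $\p$ is not balanced, then some cell either has mass outside $(1\pm\eta/2)/(dM)$, or has a conditional tag distribution that is $\eta/4$-far from uniform. In both cases, Step 1 rejects with probability at least $0.9$. So assume from now on that $\p$ is balanced and passes Step 2 with probability greater than $1/3$.

\emph{Fixing the shares.}
Call a triple \emph{heavy} if each of its tags has mass at least $1/(2N)$. By balance, at most $6\eta L$ triples in each cell are not heavy. Tags appear independently in the first batch, and each tag of a heavy triple appears with probability at least
\[
\zeta:=1-e^{-m_0/(2N)}=\Omega(K^{-12}).
\]
For each tag $j$ of positive mass, draw in advance the share $Y_j$ that its first occurrence in the first batch will carry. These shares are independent of which tags appear, and of the second batch. By averaging, we can fix them so that Step 2 still accepts with conditional probability greater than $1/3$.

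Each heavy triple now determines an opening. Define the \emph{tentative content} of a cell to be the value of its first heavy triple.

\emph{Counting conflicts.}
Call a site \emph{faulty} if the opening of one of its heavy triples conflicts with that of another heavy triple. The second triple lies at the same site or at one of the six sites sharing an endpoint with it. If there are $s$ faulty sites, we can therefore greedily choose $\Omega(s)$ conflicts on disjoint sets of sites. Each is exposed when six particular tags appear. Hence $(1-\zeta^6)^{\Omega(s)}\ge1/3$, which gives $s=O(K^{72})$.

Call a domain element \emph{stray} in either of the following cases: its tag $j$ lies in a heavy triple and its share is not $Y_j$; or it is a probe that violates \eqref{eq:message} for the tentative contents. Let $\mu_e$ be the stray mass at site $e$. A stray element in the second batch causes rejection once at most three particular tags of its site, all in a heavy triple, appear in the first batch. These events are independent across sites, so
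\[
\prod_e\big(1-\zeta^3(1-e^{-m_0\mu_e})\big)\ge1/3.
\]
It follows that
\begin{equation}\label{eq:stray}
\sum_e\min\{1,m_0\mu_e\}=O(K^{36}).
\end{equation}

\emph{Constructing the table.}
For each vertex $u$, read the bits $z_{u,\ell}$ from the tentative contents at one fixed incident site, and put $b_u=\sum_\ell z_{u,\ell}$. At a site $(u,v)$ that is not faulty, the tentative contents agree with these bits and with each other. Thus $b_u=b_v$ by \eqref{eq:parity}.

Let $b$ be a majority value of the $b_u$, and let $U=\{u:b_u\ne b\}$. Every edge leaving $U$ is faulty, so expansion gives $|U|=O(K^{72})$. Let $B$ consist of the faulty sites, the sites incident to $U$, and the sites with $m_0\mu_e>1$. Then $|B|=O(K^{72})$, and \eqref{eq:stray} gives $\sum_{e\notin B}\mu_e=O(K^{36}/m_0)$.

Flip $z_{u,1}$ for each $u\in U$, so that \eqref{eq:parity} holds at every site. Outside $B$, keep the tentative contents and the shares $Y_j$ of the heavy triples. At sites in $B$, choose $w$-bits satisfying \eqref{eq:cell} and arbitrary polynomials. Give all remaining triples arbitrary shares with the correct sum. This defines a table $\cT$ satisfying (ii).

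For (i), write the distance as $\sum_\xi(\p_{\cT,\omega}(\xi)-\p(\xi))_+$, summed over domain elements. Probes contribute at most $\kappa$. Tags at sites in $B$ contribute at most $|B|/M$, and triples that are not heavy contribute at most $6\eta$. The remaining tags contribute at most $\eta+\sum_{e\notin B}\mu_e$, by balance. The total is at most $7\eta+o(1)<\eps$.
\end{proof}

\subsection{Certifying and Reading the Parity}

Consider two probes from distinct parties $x=(e,g,t,i)$ and $\tilde x=(e,g,\tilde t,\tilde\imath)$ in the same group. For the first, write $y=\sum_\ell y_\ell$ and $y'=\sum_\ell y'_\ell$, and let $\tau$ be its hint. Use tildes for the second. Their \emph{score} is
\[
\tau\tilde\tau\,\chi\Big(\frac{y+\tilde y}{i+\tilde\imath}\Big)\quad\text{if }t=\tilde t,
\qquad\qquad
\tau\tilde\tau\,\chi\Big((i+\tilde\imath)\,\frac{y'+\tilde y'}{t+\tilde t}\Big)\quad\text{if }t\ne\tilde t.
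\]
Suppose that both messages are prescribed by a table of parity $b$. By \eqref{eq:message}, the first fraction equals $b+(i+\tilde\imath)\sum_\ell\psi_\ell(g)$, and the second equals $\sum_\ell\psi_\ell(g)$. The score is then
\begin{equation}\label{eq:score}
(-1)^b(\tau\sigma_x)(\tilde\tau\sigma_{\tilde x})\quad\text{if }t=\tilde t,
\qquad\qquad
(\tau\sigma_x)(\tilde\tau\sigma_{\tilde x})\quad\text{if }t\ne\tilde t.
\end{equation}

We can now state the tester. Here $C$ is a sufficiently large absolute integer constant.

\begin{algo}[\textsc{RepParityTester}]\label{alg:main}\leavevmode
\begin{enumerate}
\item Run \textsc{Audit} $CK^2$ times independently. Draw $r_1$ uniformly from $[0.4,0.6]$, and reject if the fraction of accepting runs is less than $r_1$.
\item Set $m=Cm_*\sqrt{\log(1/\delta)}$, $\lambda=1-e^{-m\kappa/M}$, and $\Lambda=M\lambda^2/R^6$. Draw two batches of $\Poi(m)$ samples. In each batch, the first probe at a site, if there is one, is the \emph{representative} of that site. Using the sites that have a representative in both batches, compute:
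\begin{itemize}
\item $A_0$, the number of sites whose representatives have the same party;
\item $A_1$, the total score at sites whose representatives have different parties in the same block;
\item $A_2$, the total score at sites whose representatives lie in different blocks of the same group.
\end{itemize}
\item Set $Z=\min\{A_2/(R-1),\,4\Lambda\}-A_0$. Draw $r_2$ uniformly from $[\Lambda,2\Lambda]$, and reject if $Z<r_2$.
\item Accept if $A_1>0$, and reject otherwise.
\end{enumerate}
\end{algo}

Since $\delta\ge e^{-K^2}$, we have $m/m_0=O(K^3)$ and $m\kappa/M=O(1/K)$. In particular $\lambda\ge m\kappa/(2M)$, and so
\begin{equation}\label{eq:Lambda}
\Lambda\ge\tfrac14C^2R\log(1/\delta)\ge R.
\end{equation}

For a party $x$, let $q(x)$ be the probability that its site has a representative with party $x$ in a given batch. Then $\E A_0=\sum_xq(x)^2$.

The next lemma shows that no reweighting of the probes can weaken the evidence in $A_1$ without being noticed in Step 3.

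\begin{lemma}[Certificate for the Magnitude]\label{lem:certificate}
If $\p$ satisfies the conclusions of Lemma~\ref{lem:rigidity} for a table of parity $b$, then
\[
(-1)^b\,\E A_1\ \ge\ \frac{\E A_2}{R-1}-\E A_0-O(K^{72}).
\]
If $\p$ is honest, then $\E A_0=\Lambda$ and $\E A_2/(R-1)=4\Lambda$.
\end{lemma}
\begin{proof}
Call a probe \emph{true} if its message is the one prescribed by the table. For a given batch, define
\[
h(x)=\sigma_x\,\E\big[\tau\cdot\mathbf 1\{\text{the site of $x$ has a true representative with party }x\}\big],
\]
where $\tau$ is the hint of that representative. Then $|h(x)|\le q(x)$. Set
\[
Q_0=\sum_xh(x)^2,\qquad
Q_1=\sum_{\text{blocks }D}\Big(\sum_{x\in D}h(x)\Big)^2,\qquad
Q_2=\sum_{\text{groups }G}\Big(\sum_{x\in G}h(x)\Big)^2.
\]
The two batches are independent. By \eqref{eq:score}, pairs of true representatives contribute exactly $(-1)^b(Q_1-Q_0)$ to $\E A_1$ and exactly $Q_2-Q_1$ to $\E A_2$. The expected number of sites with a representative that is not true is at most
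\[
|B|+2m\cdot O(K^{36}/m_0)=O(K^{72}),
\]
and each such site contributes at most $1$ in absolute value.

A group contains $R$ blocks, so Cauchy--Schwarz gives $Q_2\le RQ_1$. Equivalently, $Q_1\ge(Q_2-Q_1)/(R-1)$. Together with $Q_0\le\E A_0$, this proves the first claim.

For an honest distribution, use its own table. All probes are true, $q(x)=\lambda/R^6$, and $h(x)=\theta\,\omega_{e,g}\,q(x)$. Hence $\E A_0=\Lambda$, $Q_1=R\theta^2\Lambda=4\Lambda$, and $Q_2=RQ_1$. This proves the second claim.
\end{proof}

\begin{lemma}[Concentration of the Statistics]\label{lem:concentration}
Let $\p$ be any distribution.
\begin{enumerate}
\item[(a)] If $\E A_0>8\Lambda$, then $Z\le0$ with probability at least $1-\delta/10$.
\item[(b)] If $\E A_0\le8\Lambda$, then with probability at least $1-\delta/10$, each of $A_0$, $A_1$, and $A_2/(R-1)$ is within $\Lambda/10$ of its mean. Moreover, $\E|Z-z|\le6\sqrt\Lambda$ for some number $z$ depending on $\p$.
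\end{enumerate}
\end{lemma}
\begin{proof}
By Poissonization, each statistic is a sum of independent $[-1,1]$-valued terms, one per site. In case (a), the Chernoff bound gives $\Pr[A_0<4\Lambda]\le e^{-\E A_0/8}\le e^{-\Lambda}\le\delta/10$.

In case (b), Cauchy--Schwarz bounds the expected number of nonzero terms in $A_1$ by $R\sum_xq(x)^2\le8R\Lambda$. The corresponding bound for $A_2$ is $8R^2\Lambda$. Thus $A_0$, $A_1$, and $A_2/(R-1)$ have variances at most $8\Lambda$, $8R\Lambda$, and $9\Lambda$, respectively. By Fact~\ref{fact:bernstein}, the probability that any of them deviates by $\Lambda/10$ is at most $6\exp(-\Omega(\Lambda/R))$. This is at most $\delta/10$ by \eqref{eq:Lambda}.

Finally, let $z$ be obtained from the formula for $Z$ by replacing $A_0$ and $A_2$ with their means. Then $\E|Z-z|\le\sqrt{9\Lambda}+\sqrt{8\Lambda}\le6\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
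Algorithm~\ref{alg:main} uses $O(K^2m_0+m)=O(m_*\sqrt{\log(1/\delta)})$ samples and polynomial time. Fix any distribution $\p$, and let $a$ be the probability that \textsc{Audit} accepts it. By Hoeffding's inequality and $\delta\ge e^{-K^2}$, the fraction computed in Step 1 differs from $a$ by less than $1/15$, except with probability $\delta/10$.

If $a\le1/3$ or $\E A_0>8\Lambda$, the tester rejects with probability at least $1-\delta/10$. Such a $\p$ is not honest, so the correctness and replicability requirements both hold for it.

Assume now that $a>1/3$ and $\E A_0\le8\Lambda$. Fix a table as in Lemma~\ref{lem:rigidity}, and let $b$ be its parity. If $\p$ is honest, take its own table. Let $\cE$ be the concentration event of Lemma~\ref{lem:concentration}(b). On $\cE$, reaching Step 4 requires $Z\ge\Lambda$, which implies $\E A_2/(R-1)-\E A_0\ge0.8\Lambda$. Lemma~\ref{lem:certificate} and $\Lambda\ge K^{80}$ then give
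\begin{equation}\label{eq:sign}
(-1)^bA_1\ge0.7\Lambda-O(K^{72})>0.
\end{equation}

\emph{Completeness.} Let $\p\in\cP$. Then $a\ge2/3$, so Step 1 passes with probability at least $1-\delta/10$. On $\cE$, Lemma~\ref{lem:certificate} gives $Z\ge2.8\Lambda$, so Step 3 passes. Step 4 accepts by \eqref{eq:sign}.

\emph{Soundness.} Let $\p$ be at distance at least $\eps$ from $\cP$. Lemma~\ref{lem:rigidity}(i) forces $b=1$. By \eqref{eq:sign}, the tester cannot accept on $\cE$.

\emph{Replicability.} Consider two runs with the same seed. The fraction in Step 1 has standard deviation at most $1/(2\sqrt CK)$. By Lemma~\ref{lem:threshold}, the runs disagree on the comparison with $r_1$ with probability at most $5/(\sqrt CK)\le1/(4K)$. They disagree on the comparison with $r_2$ with probability at most $12/\sqrt\Lambda\le1/(4K)$. If both reach Step 4 and $\cE$ holds in both, they agree by \eqref{eq:sign}. The total probability of disagreement is at most
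\[
\frac1{2K}+\frac\delta5\le0.7\max\{\delta,1/K\}.\qedhere
\]
\end{proof}

\section{Lower Bounds for High-Probability Testing}

\subsection{Lower Bound for the Separating Property}

We now show that nothing except the scores within blocks helps to determine the parity, even with $K$ times more samples.

\begin{proposition}\label{prop:lower}
Let $0<s\le K$. Every tester for $\cP$ with $m=sm_*$ samples has error at least $\frac18e^{-64s^2}$.
\end{proposition}

\begin{definition}[Hard Instance]
For $b\in\{0,1\}$, the meta-distribution $\mathcal M_b$ returns $\p_{\cT,\omega}$, where $\cT$ is a uniformly random table of parity $b$ and $\omega$ consists of independent uniform signs.
\end{definition}

The \emph{pattern} of a sample is its sequence of tags and parties, with the shares, messages, and hints omitted. It has the same law under every honest distribution. A cell is \emph{opened} if the pattern contains all the tags of one of its triples. A group is \emph{informative} if the pattern contains two different parties from one of its blocks.

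\begin{lemma}[Typical Patterns]\label{lem:pattern}
With probability at least $1/2$, the pattern satisfies all of the following.
\begin{enumerate}
\item[(a)] Every vertex $u$ has a layer $\ell_u$ such that no cell $(e,\ell_u)$ with $e$ incident to $u$ is opened.
\item[(b)] Every site receives fewer than $d$ probes.
\item[(c)] Every group receives at most two probes.
\item[(d)] At most $2s^2R^2$ groups are informative.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $m/N\le K^{-9}/2$ and $m\kappa/M=s/K^2\le1/K$.

If (a) fails at $u$, then in each layer, one of the $4L$ triples at sites incident to $u$ is fully sampled. Any $3d$ specified distinct tags all appear with probability at most $(m/N)^{3d}$. So (a) fails with probability at most
\[
|V|(4L)^d(m/N)^{3d}\le MK^{-d}=K^{-36}.
\]
Likewise, (b) fails with probability at most $M(m\kappa/M)^d\le K^{-36}$. There are $MR^4$ groups, so (c) fails with probability at most
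\[
MR^4\Big(\frac{m\kappa}{MR^4}\Big)^3\le\frac{M}{K^3R^8}=\frac KR.
\]
There are $MR^5$ blocks, so the expected number of pairs of probes in a common block is at most $(m\kappa)^2/(2MR^5)=s^2R^2/2$. By Markov's inequality, (d) fails with probability at most $1/4$.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hiding}
Fix a pattern satisfying (a)--(c), with $k$ informative groups. Conditioned on this pattern, the two error probabilities of any test between $\mathcal M_0$ and $\mathcal M_1$ sum to at least $\frac12(1-\theta^4)^k$.
\end{lemma}
\begin{proof}
We first find a change of parity that does not affect the opened cells. Define a labeling $\Delta$ as follows. Set $z_{u,\ell_u}=1$ for every vertex $u$. At each site $e=(u,v)$ with $\ell_u\ne\ell_v$, set $w_{e,\{\ell_u,\ell_v\}}=1$. Set all other bits to zero. Each cell contains either zero or two ones, so $\Delta$ is valid, and its parity is $1$. At a site $(u,v)$, only the cells in layers $\ell_u$ and $\ell_v$ contain ones. By (a), these cells are not opened.

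We may generate the labeling under $\mathcal M_b$ as $\Phi+b\Delta$, where $\Phi$ is a uniformly random valid labeling of parity $0$. The polynomials are independent and uniform, and each triple is an independent uniform sharing of its cell's content. At each site $e=(u,v)$, call the cell $(e,\ell_u)$ \emph{hidden}. Reveal to the test the labeling $\Phi$ and the polynomials of all cells that are not hidden. This information has the same law for both values of $b$, and can only help the test.

The revealed information determines the content of every opened cell. In any other cell, at most two shares of each triple are seen, and these are uniform regardless of its content. Hence the observed shares carry no further information about $b$, the hidden polynomials, or $\omega$. Condition on them as well.

For a probe at site $(u,v)$, all message pairs outside layer $\ell_u$ are now known. Subtract the known contribution of $\Phi$ from the remaining pair, and multiply the hint by the known sign $\chi\big(i\sum_{\ell\ne\ell_u}\psi_\ell(g)\big)$. What remains of a probe with party $(e,g,t,i)$ is
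\[
y=\alpha+\beta t+bi+\psi i^2,\qquad y'=\gamma+\psi t,\qquad\text{and a hint of mean }\theta\,\omega_{e,g}\,\chi(\psi i).
\]
Here $\alpha,\beta,\gamma,\psi$ denote the values at $g$ of the hidden polynomials of the site. A uniform polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct points. By (b), these values are therefore independent and uniform across all sampled groups. So, given $b$, the observations from different groups are independent. By (c), there are two cases.

\emph{The group is not informative.} Its probes come from one party, or from two parties in different blocks. The one or two values $\alpha+\beta t$ are independent and uniform, and they are independent of $\gamma,\psi,\omega_{e,g}$. They mask the only term involving $b$. The observations thus have the same law for $b=0$ and $b=1$.

\emph{The group is informative.} It has exactly two probes, with the same $t$ and with $i\ne\tilde\imath$. Their messages are equivalent to the triple $(y,y',\xi)$, where
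\[
\xi=\frac{y+\tilde y}{i+\tilde\imath}=b+\psi(i+\tilde\imath).
\]
For fixed $b$ and $\beta$, the map $(\alpha,\gamma,\psi)\mapsto(y,y',\xi)$ is a bijection. So this triple is uniform for either value of $b$. Given the triple, averaging over $\omega_{e,g}$ shows that the hints $(\tau,\tilde\tau)$ have probability
\[
\tfrac14\big(1+\theta^2\tau\tilde\tau\,\chi(\psi(i+\tilde\imath))\big)
=\tfrac14\big(1+(-1)^b\theta^2\tau\tilde\tau\,\chi(\xi)\big).
\]
The Bhattacharyya coefficient between the two laws for this group is $\sqrt{1-\theta^4}$.

Multiplying over groups gives coefficient $(1-\theta^4)^{k/2}$. Fact~\ref{fact:div}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:far}, a tester with error $\delta$ distinguishes $\mathcal M_0$ from $\mathcal M_1$ with error at most $\delta$ on each side. Recall that $\theta^4=16/R^2$. Lemmas~\ref{lem:pattern} and~\ref{lem:hiding} give
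\[
2\delta\ge\tfrac14(1-\theta^4)^{2s^2R^2}\ge\tfrac14\exp(-4\theta^4s^2R^2)=\tfrac14e^{-64s^2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Since $n=K^{O(1)}$, there is an absolute constant $c>0$ with $n^c\le K$. Also $K^2\le m_*\le N\le n$. Proposition~\ref{prop:upper} gives both upper bounds; for the replicable one, take $\delta=\rho$.

For $e^{-K^2}\le\delta\le1/16$, Proposition~\ref{prop:lower} gives
\[
\mhp(\delta)\ge m_*\min\Big\{K,\ \tfrac18\sqrt{\log(1/(8\delta))}\Big\}=\Omega\big(m_*\sqrt{\log(1/\delta)}\big).
\]
Since $6\rho\le1/16$, Lemma~\ref{lem:basic} then gives $\mrep(\rho)\ge\mhp(6\rho)=\Omega(m_*\sqrt{\log(1/\rho)})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:overhead}]
Given $\rho$ and $\delta$, apply Theorem~\ref{thm:separation} with $n$ large enough that both lie in the stated ranges. This gives a problem with ratio $\Omega\big(\sqrt{\log(1/\delta)/\log(1/\rho)}\big)$.

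For the other term, consider testing whether a coin is fair, at distance $1/5$. Compare the absolute difference between the empirical mean and $1/2$ with a uniform threshold in $[1/15,2/15]$. By Lemma~\ref{lem:threshold} and Chebyshev's inequality, this shows that $\mrep(\rho)=O(\rho^{-2})$. Fact~\ref{fact:div}(a) gives $\mhp(\delta)=\Omega(\log(1/\delta))$. The ratio for this problem is $\Omega(\rho^2\log(1/\delta))$. The larger of the two ratios is $\Omega(\Gamma(\rho,\delta))$.
\end{proof}

\end{document}
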